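# WHEN IS THE DECORRELATED SCORE OF AN ISING MODEL SPARSE?

Claude

*Autonomous unpublished manuscript*

Likelihood-based inference for a coupling of a high-dimensional Ising model assumes that the corresponding row of the inverse Fisher information is sparse. This paper determines when that is true. For every graph and almost every parameter on it, the entry indexed by two pairs of spins is nonzero if and only if the pairs can be matched so that matched vertices are equal, adjacent, or on a common cycle. The matrix is therefore sparse on bounded-degree trees at every temperature, while on a 2-connected graph its coupling block has no zero. Without external fields there are further zeros, governed by three disjoint paths in place of a cycle. We deduce approximate sparsity at high temperature. Finally, on bounded-degree graphs, the structure that makes a row sparse also makes simulation unnecessary: a local estimator attains the variance of the full likelihood, with an unknown graph and no minimum signal strength.

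*AMS 2000 subject classifications:* Primary 62H05; secondary 62F12, 05C40.

*Keywords and phrases:* Ising models, inverse Fisher information, decorrelated score, graph connectivity, high-dimensional inference.

## 1. Introduction.

**1.1. Backgrounds.** An Ising model on $d$ spins has $\binom d2$ couplings, $d$ external fields and, in general, an intractable normalizing constant. The constant can be avoided by nodewise regression [13] or approximated by simulation [6]. Wei, Lei and Zhang [16] take the second route. From a penalized Monte Carlo likelihood they build a decorrelated score test, a one-step estimator and procedures for false discovery rate (FDR) control. The reward for simulating is the asymptotic variance of the full likelihood, a diagonal entry of the inverse Fisher information $\Theta$.

**1.2. The Sparsity Assumption.** Like the general theory in [12, 15], this program needs $\Theta$ to be sparse. The test and the estimator of [16] require the decorrelation vector $w^*$, a rescaled row of $\Theta$, to have $s'=O(1)$ nonzero entries. Their FDR analysis bounds the number of nonzero entries in every row. For Gaussian graphical models such conditions follow from bounded degree, since $\Theta$ is essentially the tensor square of the precision matrix. It is natural to ask what they say about the graph of an Ising model.

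The closest work leaves this open. Loh and Wainwright [10] show that the inverse covariance of the clique statistics of a triangulation is graph-structured, and that cut vertices create zeros in the inverse covariance of the spins. Wermuth and Marchetti [17] study the latter matrix for zero-field models built from edges and cycles. Inference on an unknown graph involves a different matrix, whose statistics are *all* pairwise products. Kim, Liu and Kolar [8, Appendix D.3] meet the same sparsity assumption, observe that the method of [10] does not apply to this matrix, and examine it numerically. Its zeros are known for product measures [7]. In physics, Cocco and Monasson [2] argue that it is often short-ranged, with the chain as a solvable example, and expansions in irreducible diagrams [3] suggest a role for small separators. We know of no characterization for general graphs.

**1.3. Motivation and Contribution.** Write $u\approx a$ if $u$ and $a$ are equal, adjacent, or on a common cycle. Our main result is that, for almost every parameter on any given graph,
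$$\Theta_{uv,ab}\neq0\iff (u\approx a\text{ and }v\approx b)\ \text{ or }\ (u\approx b\text{ and }v\approx a).$$
Thus the couplings have the zero pattern of a Gaussian model in which every block of the graph has been completed to a clique.

The zeros follow from a short projection argument and hold at every parameter. The harder half is that there are no others. We reduce the problem by deleting and contracting edges to four types of graphs, and compute a nonzero leading term for each.

For $s'=O(1)$ one therefore needs the blocks around the two spins to be small, which fails on grids and even on a long cycle. We add two positive results. At high temperature the rows are approximately sparse on every bounded-degree graph. When the blocks are small, the variance sought in [16] is attained without Monte Carlo, with no bound on the total number of edges.

**1.4. Outline.** Section 2 fixes notation. Section 3 gives the zero pattern, and Section 4 treats models without external field. Section 5 proves approximate sparsity. Section 6 constructs confidence intervals without simulation. Proofs are in the appendices.

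## 2. Preliminaries.

**2.1. The Ising Model as an Exponential Family.** Let $G=(V,E)$ be a simple graph with $d$ vertices. A *model on $G$* is a distribution
$$P(x)\propto\exp\Big(\sum_{i\in V}h_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),\qquad x\in\{-1,1\}^V,$$
with $J_{ij}=0$ for $ij\notin E$. The graph is unknown to the statistician, so all fields and couplings are parameters. The sufficient statistics are $x_A=\prod_{i\in A}x_i$ for $1\le|A|\le2$. Let $H$ be their covariance matrix and $\Theta=H^{-1}$. A *pair* $uv=\{u,v\}$ is any two-element subset of $V$.

Each entry of $\Theta$ is real analytic in $(h,J)\in\mathbb R^V\times\mathbb R^E$. It therefore vanishes either identically or on a null set. In the second case we call it *active* on $G$.

**2.2. The Decorrelated Score.** Let $\mathcal Q(U)$ be the span of the $x_A$ with $A\subseteq U$ and $|A|\le2$, constants included. Put $\mathcal Q=\mathcal Q(V)$ and $\langle f,g\rangle=\mathbb E fg$. Write $[A]f$ for the coefficient of $x_A$ in $f$. The function
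$$S_A=\sum_B\Theta_{AB}(x_B-\mathbb Ex_B)$$
is the unique element of $\mathcal Q$ such that
$$\langle S_A,f\rangle=[A]f\quad\text{for all }f\in\mathcal Q.\tag{1}$$
The decorrelated score for $J_A$ is $S_A/\Theta_{AA}$, and $w^*_B=-\Theta_{AB}/\Theta_{AA}$ for $B\ne A$.

We use two consequences of (1). First, if $T$ is self-adjoint on $\mathcal Q$ and $[A]Tf=[A]f$ for all $f$, then $TS_A=S_A$. Second, for any basis $(e_i)$ of $\mathcal Q$ with Gram matrix $\Gamma$,
$$\Theta_{AB}=\sum_{i,j}[A]e_i\,(\Gamma^{-1})_{ij}\,[B]e_j.\tag{2}$$
So contributions add over an orthogonal decomposition of $\mathcal Q$, and a summand on which $[A]$ or $[B]$ vanishes contributes nothing.

Let $\Sigma=\operatorname{Cov}(x)$, $\Omega=\Sigma^{-1}$ and $\Lambda_i=\sum_j\Omega_{ij}(x_j-\mathbb Ex_j)$. The same statements hold for $\Lambda_i$ and $\Omega$ on the space of affine functions.

**2.3. Blocks and Linked Pairs.** For $k\in\{1,2\}$, write $u\approx_k a$ if $u$ and $a$ are equal, adjacent, or joined by $k+1$ internally disjoint paths. Let $N_k(u)=\{a:a\approx_k u\}$. Two pairs are *$k$-linked* if they can be labelled $uv$ and $ab$ with $u\approx_k a$ and $v\approx_k b$. We omit $k$ when $k=1$.

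A *block* is a maximal 2-connected subgraph, a bridge or an isolated vertex. Thus $N(u)$ is the union of the blocks containing $u$. For $D\subseteq V$, let $\partial D$ be the set of vertices outside $D$ with a neighbor in $D$.

We need three standard facts [4, 14].

- (Menger) If $u\not\approx_k a$, then at most $k$ other vertices separate $u$ from $a$.
- (Fan lemma) In a 2-connected graph, a vertex outside a subgraph $F$ with at least two vertices lies on a path that meets $F$ exactly in its two distinct ends.
- (Tutte) If $G$ is 2-connected with at least four vertices and $e$ is an edge, then the deletion $G-e$ or the contraction $G/e$ is 2-connected.

## 3. Exact Sparsity via Blocks.

We first locate the spins on which the decorrelated score can depend.

**LEMMA 3.1 (Appendix A.1).** *Let $k=1$, or let $k=2$ and $h=0$. Then $S_{uv}\in\mathcal Q\big(N_k(u)\cup N_k(v)\big)$ for every pair $uv$.*

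By the symmetry of $\Theta$, this gives the first part of our main result.

**THEOREM 3.1 (Appendix A.3).** *Let $G$ be any graph and let $A,B$ be pairs.*

*(i) If $A$ and $B$ are not linked, then $\Theta_{AB}=0$ for every model on $G$.*

*(ii) If $A$ and $B$ are linked, then $\Theta_{AB}\ne0$ for almost every model on $G$.*

Counting linked pairs gives the sparsity of $w^*$.

**COROLLARY 3.1.** *Let $j=|N(u)\cap N(v)|$. For almost every model on $G$, row $uv$ of $\Theta$ has exactly*
$$|N(u)|\,|N(v)|-\binom{j+1}2$$
*nonzero entries indexed by pairs, and at most $|N(u)\cup N(v)|$ indexed by fields. Both numbers are upper bounds for every model on $G$.*

**REMARK 3.1.** For generic parameters, $s'=O(1)$ if and only if $|N(u)|+|N(v)|=O(1)$. On a forest of maximum degree $\Delta$, each row of the coupling block has at most $(\Delta+1)^2$ nonzero entries. On a 2-connected graph all $\binom d2$ entries are nonzero, and this happens for arbitrarily weak couplings and fields.

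If $G$ has $s$ edges, then $|N(u)|\le s+1$. So the condition $s=O(1)$ of [16] already implies $s'=O(1)$ for couplings. When $s$ grows, a cycle of length $s$ gives $s'\ge\binom s2-1$.

## 4. Models without External Field.

When $h=0$, odd and even statistics are uncorrelated. The coupling block of $\Theta$ is then the same whether or not the fields are counted as parameters. The symmetry creates additional zeros.

**THEOREM 4.1 (Appendix B.1).** *Let $h=0$. If the pairs $A,B$ are not 2-linked, then $\Theta_{AB}=0$. Conversely, for almost every $J\in\mathbb R^E$ we have $\Theta_{uv,av}\neq0$ whenever $u\approx_2a$ and $v\notin\{u,a\}$.*

*Hence, for almost every $J$, the score $S_{uv}$ depends on exactly the spins in $N_2(u)\cup N_2(v)$, and*
$$|N_2(u)|+|N_2(v)|-3\ \le\ \#\{B:\Theta_{uv,B}\neq0\}\ \le\ |N_2(u)|\,|N_2(v)|.$$

**REMARK 4.1.** Outerplanar graphs contain no subdivision of $K_{2,3}$, so their zero-field coupling rows have at most $(\Delta+1)^2$ nonzero entries. On a cycle, generic fields raise the count from at most $9$ to $\binom d2$. Theorem 4.1 characterizes bounded row sparsity at zero field. Unlike Theorem 3.1, it does not decide every entry: we have not proved that all 2-linked entries are active at $h=0$.

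On trees the variance has a closed form.

**THEOREM 4.2 (Appendix B.2).** *Let $G$ be a forest and $h=0$. For every pair $uv$,*
$$\Theta_{uv,uv}=\Big(1+\sum_{e\ni u}\sinh^2J_e\Big)\Big(1+\sum_{e\ni v}\sinh^2J_e\Big)-\sinh^2J_{uv}\cosh^2J_{uv}.$$

**REMARK 4.2.** Let all edges have coupling $\beta$, and let $u,v$ have degree $\Delta$. The variance above is at most $(1+\Delta\sinh^2\beta)^2$. In contrast, the conditional likelihood at $u$ carries information $\mathbb E\operatorname{sech}^2(\beta\sum_{i\sim u}x_i)\le\cosh^{-\Delta}\beta$ about $J_{uv}$, and the same holds at $v$. Nodewise logistic regression thus loses a factor exponential in the degree.

## 5. Approximate Sparsity at High Temperature.

The zero pattern also controls the size of the nonzero entries. For pairs $A,B$, let $\ell(A,B)\le\infty$ be the least number of edges in a spanning subgraph of $G$ in which they are linked.

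**THEOREM 5.1 (Appendix C).** *Given $\Delta$ and $h_0$, there are $\beta_0,C>0$ with the following property. If $G$ has maximum degree at most $\Delta$, $\max|h_i|\le h_0$ and $\max|J_e|\le\beta\le\beta_0$, then for every pair $A$ and integer $L\ge0$,*
$$\sum_{B:\ \ell(A,B)\ge L}|\Theta_{AB}|\le C(\beta/\beta_0)^L .$$

**REMARK 5.1.** If $G$ has girth $g$, each row of the coupling block is within $C(\beta/\beta_0)^g$ in $\ell_1$ of a $(\Delta+1)^2$-sparse vector. In general, at most $(\Delta+1)^{2L}$ pairs $B$ have $\ell(A,B)\le L$. So $\sum_B|\Theta_{AB}|^q$ is bounded independently of $d$ whenever $(\beta/\beta_0)^q(\Delta+1)^2<1$. This agrees with the numerical findings of [8], where the sparsity measure grows for $q=0$ but mostly stays controlled for $q>0$. We do not identify the best $\beta_0$.

## 6. Confidence Interval without Simulation.

We now turn to the case in which the decorrelation vector is sparse. Let $X_1,\dots,X_n$ be independent draws from $P$, with empirical distribution $\hat P$.

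**ASSUMPTION 1.** $G$ has maximum degree at most $K$, and $|h_i|,|J_e|\le\lambda$.

Call a pair $uv$ *sparse* if $|N(u)\cup N(v)|\le K$. The rest of $G$ may contain large blocks, and no mixing condition is imposed.

**LEMMA 6.1 (Appendix D.1).** *The marginal law of the spins in $N(u)\cup N(v)$ is an Ising model whose coupling on $uv$ is $J_{uv}$.*

This suggests fitting a small marginal model, as in [11]. To select its vertices we use conditional independence statistics of the kind in [1, 18]. For $U\subseteq V\setminus\{i,j\}$ put
$$\hat J(i,j\mid U)=\frac14\sum_{x_i,x_j=\pm1}x_ix_j\log\hat P(x_i,x_j,\ x_l=1\text{ for }l\in U).$$

**Algorithm 1** Local estimation of $J_{uv}$

1. Compute $T_{ij}=\min_U\max_{U'}|\hat J(i,j\mid U\cup U')|$, over $U,U'\subseteq V\setminus\{i,j\}$ of size at most $K$.
2. Let $\hat G$ have the edges $\{ij:T_{ij}>\tau\}$. Let $\hat W$ be the union of the blocks of $\hat G$ containing $u$ or $v$.
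3. Fit the complete pairwise model on $\hat W$ by exact maximum likelihood. Return the coupling $\hat J_{uv}$ and the matching diagonal entry $\hat\Theta_{uv}$ of the fitted inverse information.

The algorithm aborts if a quantity is undefined or $|\hat W|>K$. It runs in polynomial time for fixed $K$.

**THEOREM 6.1 (Appendix D.2).** *Suppose Assumption 1 holds. There are $C_0,C,c>0$, depending only on $K$ and $\lambda$, such that the following holds if $\tau=C_0\sqrt{\log(nd)/n}\le c$. With probability at least $1-1/(nd)$, all sparse pairs satisfy*
$$\Big|\hat J_{uv}-J_{uv}-\frac1n\sum_{i=1}^nS_{uv}(X_i)\Big|\le C\frac{\log(nd)}n,\qquad|\hat\Theta_{uv}-\Theta_{uv,uv}|\le C\tau .$$
*In particular, if $\log d=o(\sqrt n)$, then $\sqrt{n/\hat\Theta_{uv}}\,(\hat J_{uv}-J_{uv})\xrightarrow{d}\mathcal N(0,1)$ along any sequence of such models and sparse pairs.*

**REMARK 6.1.** The interval $\hat J_{uv}\pm z_{1-\alpha/2}\sqrt{\hat\Theta_{uv}/n}$ has the asymptotic length of the simulated one-step interval of [16], under the same growth condition on the dimension. It uses no Monte Carlo sample, and the number of edges may be proportional to $d$. Edges too weak to be detected are allowed.

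## APPENDIX A: PROOFS OF THEOREM AND LEMMA IN SECTION 3

**A.1. Proof of Lemma 3.1.** Let $\mathbb E_D$ denote conditional expectation given the spins outside $D$. It is self-adjoint.

Suppose $|\partial D|\le k$. For $i\in D$, the function $\mathbb E_Dx_i$ depends on at most one spin if $k=1$, and is an odd function of at most two spins if $k=2$. In both cases it is affine in the spins of $\partial D$. For $i,j\in D$ we have $\mathbb E_D(x_ix_j)\in\mathcal Q(\partial D)$. Hence $\mathbb E_D\mathcal Q\subseteq\mathcal Q$.

Call $D$ *$a$-free* if it is connected, $|\partial D|\le k$ and $a\notin D\cup\partial D$. By Menger's theorem, a vertex lies in an $a$-free set if and only if it is outside $N_k(a)$. Moreover,
$$\text{a connected union of two $a$-free sets is $a$-free.}\tag{3}$$
Indeed, if neither set contains the other, each contains a boundary vertex of the other. The union then has at most $2k-2\le k$ boundary vertices.

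Now let $a\notin N_k(u)\cup N_k(v)$, and take $a$-free sets $D_1\ni u$ and $D_2\ni v$.

Suppose first that $D=D_1\cup D_2$ is connected. Let $D'=V\setminus(D\cup\partial D)$. By (3), $a\in D'$ and $|\partial D'|\le k$. The operator $\mathbb E_{D'}$ fixes the monomials that avoid $D'$. It sends the others to combinations of monomials with at most one variable from $D$. So it preserves $[uv]$, and $S_{uv}=\mathbb E_{D'}S_{uv}$ does not depend on $x_a$.

Otherwise $D_1$ and $D_2$ are disjoint and not adjacent. Then $\mathbb E_{D_1}$ and $\mathbb E_{D_2}$ commute, and $T=(1-\mathbb E_{D_1})(1-\mathbb E_{D_2})$ is self-adjoint on $\mathcal Q$. For $i\in D_1$ and $j\in D_2$,
$$T(x_ix_j)=(x_i-\mathbb E_{D_1}x_i)(x_j-\mathbb E_{D_2}x_j),$$
and $T$ kills all other monomials. So $T$ preserves $[uv]$, and $S_{uv}=TS_{uv}$ does not depend on $x_a$. □

**A.2. A Technical Lemma.** The *terminals* of an entry $\Theta_{AB}$ or $\Omega_{ua}$ are the vertices in its indices.

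**LEMMA A.1.** *Let $A,B$ be pairs.*

*(a) An entry $\Theta_{AB}$ or $\Omega_{ua}$ is active on $G$ if it is active on a subgraph containing its terminals, or on $G/e$ for an edge $e$ with no terminal end.*

*(b) If $u\approx a$, then $\Omega_{ua}$ is active.*

*(c) If $u,v,a,b$ are distinct, $vb\in E$ and $u\approx a$ in $G/vb$, then $\Theta_{uv,ab}$ is active.*

*(d) Let $A\cap B=\emptyset$, and let $y$ be a nonterminal whose set of neighbors is $A$. If $\Theta_{AB}$ is active after $y$ is replaced by the edge $A$, then it is active on $G$.*

*(e) If $u\approx a$ and $v\notin\{u,a\}$, then $\Theta_{uv,av}$ is active.*

*Parts (a), (b) and (e) also hold within zero-field models, with $\approx_2$ in place of $\approx$.*

PROOF. (a) For a subgraph, set the other couplings to zero. Averaging over isolated nonterminals preserves the relevant coefficient functionals, so these vertices may be removed.

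For $e=ij$, let $J_e\to\infty$ with the other parameters fixed. Then $P=(1-\varepsilon)P^=+\varepsilon P^{\ne}$ with $\varepsilon\to0$, where $P^=$ and $P^{\ne}$ are the laws given $x_i=x_j$ and given $x_i\ne x_j$. Neither depends on $J_e$, and each can be made any prescribed model on $G/e$.

Write $\mathcal Q$ as the direct sum of $\mathcal Q(V\setminus\{j\})$ and
$$\mathcal Z=\{\tfrac12(x_i-x_j)\,g:\ g\text{ affine in the spins of }V\setminus\{j\}\}.$$
Elements of $\mathcal Z$ vanish when $x_i=x_j$. The Gram matrix and its inverse therefore have the forms
$$\begin{pmatrix}\Gamma^=+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon\Gamma^{\ne}\end{pmatrix},\qquad\begin{pmatrix}(\Gamma^=)^{-1}+O(\varepsilon)&O(1)\\O(1)&\varepsilon^{-1}(\Gamma^{\ne})^{-1}+O(1)\end{pmatrix}.\tag{4}$$
Here $\Gamma^=$ is the Gram matrix of quadratics under $P^=$, and $\Gamma^{\ne}$ is that of affine functions under $P^{\ne}$. If $i,j$ are nonterminals, then $[A]$ and $[B]$ vanish on $\mathcal Z$. By (2), $\Theta_{AB}$ converges to its value under $P^=$. For $\Omega$, use affine functions and $\mathcal Z=\operatorname{span}(x_i-x_j)$.

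(b) Equal or adjacent vertices are immediate. Otherwise (a) reduces the graph to $K_{2,k+1}$, with $k=2$ in the zero-field case. Take all couplings equal to $1$ and $h_u=h_a=2-k$. Given the middle spins, $x_u$ and $x_a$ are independent with the same mean. This mean is not affine in those spins, because $\tanh3\ne3\tanh1$. The residuals of $x_u$ and $x_a$ after linear regression on the middle spins thus have positive covariance, so $\Omega_{ua}\ne0$.

(c) Apply (4) with $i=v$ and $j=b$. On $\mathcal Z$, the functionals $[uv]$ and $[ab]$ equal $\frac12[u]g$ and $-\frac12[a]g$. Hence $\varepsilon\Theta_{uv,ab}\to-\frac14\Omega_{ua}(P^{\ne})$, and (b) applies.

(d) Let $y$ be any vertex with exactly two neighbors $i,j$, and set $h_y=0$. Then $r=x_y-\mathbb E_{\{y\}}x_y$ is linear in $x_y,x_i,x_j$, and we have the orthogonal decomposition
$$\mathcal Q=\mathcal Q(V\setminus\{y\})\oplus\{rg:\ g\text{ affine in the spins of }V\setminus\{y\}\}.\tag{5}$$
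Summing out $x_y$ produces the factor $\cosh(J_{yi}x_i+J_{yj}x_j)\propto e^{J'x_ix_j}$, where $\tanh J'=\tanh J_{yi}\tanh J_{yj}$. Any real $J'$ can occur. When $ij=A$, the functional $[B]$ vanishes on the second summand. So $\Theta_{AB}$ equals its value in the marginal model.

(e) We may assume $u\ne a$. Keep only the edge $ua$, or $k+1$ internally disjoint paths from $u$ to $a$, together with the vertex $v$. If $v$ is isolated, then $S_{uv}=\Lambda_u\Lambda_v$ and (b) applies.

Otherwise use (5) with $y=v$. Only the second summand contributes, and there $[uv](rg)=[u]g$ and $[av](rg)=[a]g$. Also
$$\mathbb E(rg)^2=\mathbb E\big[\operatorname{sech}^2(J_{vi}x_i+J_{vj}x_j)\,g^2\big].$$
This is a positive multiple of $\mathbb Eg^2$ in the model where $v$ is replaced by an edge of coupling $-J'$. So $\Theta_{uv,av}$ is a positive multiple of $\Omega_{ua}$ in that model, and (b) applies. □

**A.3. Proof of Theorem 3.1.** If $A$ and $B$ are not linked, some vertex of one pair is unrelated to both vertices of the other. Lemma 3.1 and $\Theta_{AB}=[B]S_A=[A]S_B$ give (i).

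For (ii), let $A=uv$ and $B=ab$ with $u\approx a$ and $v\approx b$. By Lemma A.1(e) we may assume $u\ne a$ and $v\ne b$. Let $F_1$ be the block containing $u,a$, and $F_2$ the block containing $v,b$. By Lemma A.1(a) we may take $G=F_1\cup F_2$.

*Step 1: distinct blocks.* If $F_1$ and $F_2$ are disjoint, then $S_{uv}=\Lambda_u\Lambda_v$. So $\Theta_{AB}=\Omega_{ua}\Omega_{vb}$, which is active.

Otherwise they share one vertex $c$. Let $\mathcal Q_i$ and $\mathcal R_i$ be the quadratic and the affine functions on $F_i$ with mean zero given $x_c$. Conditional independence gives the orthogonal decomposition
$$\mathcal Q=\mathcal Q(\{c\})\oplus\mathcal Q_1\oplus\mathcal Q_2\oplus\operatorname{span}(\mathcal R_1\mathcal R_2).$$
Neither block contains both $A$ and $B$, so only the last summand contributes. On it, $[uv](fg)=[u]f\,[v]g$ and $[ab](fg)=[a]f\,[b]g$.

Choose a basis $(f_i)$ of $\mathcal R_1$ that is orthonormal given $x_c=1$, and orthogonal with squared norms $\mu_i>0$ given $x_c=-1$. Choose $(g_j)$ and $\nu_j$ likewise for $\mathcal R_2$. Put $\xi_i=[u]f_i\,[a]f_i$, $\zeta_j=[v]g_j\,[b]g_j$ and $p=P(x_c=1)$. Then
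$$\Omega_{ua}=\sum_i\frac{\xi_i}{p+(1-p)\mu_i},\qquad\Omega_{vb}=\sum_j\frac{\zeta_j}{p+(1-p)\nu_j},\qquad\Theta_{AB}=\sum_{i,j}\frac{\xi_i\zeta_j}{p+(1-p)\mu_i\nu_j}.$$
Varying $h_c$ moves $p$ through $(0,1)$ and changes nothing else in these sums.

By Lemma A.1(b), we can choose the parameters so that the signed measures $\sum\xi_i\delta_{\mu_i}$ and $\sum\zeta_j\delta_{\nu_j}$ are nonzero. Their multiplicative convolution charges the product of their largest atoms, so it is nonzero. The functions $p\mapsto1/(p+(1-p)\mu)$ are linearly independent for distinct $\mu>0$. Hence $\Theta_{AB}$ is active.

*Step 2: reduction within one block.* Let $F_1=F_2$. If $A$ and $B$ intersect, Lemma A.1(e) applies after relabelling. So assume that there are four terminals and that $G$ is 2-connected. By Tutte's theorem and Lemma A.1(a), we may assume that no two nonterminals are adjacent.

A *theta* is a union of three internally disjoint paths, called its branches, with common ends. We claim that $G$ contains one of the following:

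- a cycle through all four terminals;
- a theta containing all four terminals, with a terminal in the interior of each branch;
- a copy of $K_{2,4}$ whose larger side consists of the terminals.

Take a cycle through as many terminals as possible. It contains at least two. If it contains exactly three, the fan lemma extends it to a theta containing all four. By maximality, each branch has an interior terminal.

If it contains exactly two, the fan lemma gives a theta through a third. By maximality, each branch has exactly one interior terminal and the ends are nonterminals. The theta is therefore $K_{2,3}$. Attach a path through the fourth terminal by the fan lemma. Any two vertices of this $K_{2,3}$, other than its two ends, are joined in it by a path containing two terminals. So maximality forces the new path to join the two ends, and we obtain $K_{2,4}$. This proves the claim.

Pass to this subgraph. If it has an edge between $A$ and $B$, contracting that edge leaves a cycle or a theta, and Lemma A.1(c) applies. So assume there is no such edge, and apply Lemma A.1(d) wherever possible, to $A$ and to $B$.

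What remains is a union of internally disjoint paths between two vertices $c,c'$. We group their interiors into two sides $L$ and $R$. Up to relabelling and exchanging $A$ with $B$, the possibilities are as follows. Each interior is listed from $c$ to $c'$, and $y,y',z,z'$ are nonterminals.

| Case | Ends | Paths in $L$ | Paths in $R$ |
|---|---|---|---|
| I | nonterminals | $(u,v)$, or $(u)$ and $(v)$ | $(a,b)$, or $(a)$ and $(b)$ |
| II | nonterminals | $(u,y,a)$ | $(v)$ and $(b)$ |
| III | $c=v$ | $(u)$ | $(y,a)$ and $(z,b)$ |
| IV | $c=u,\ c'=v$ | $(y,a,y')$ | $(z,b,z')$ |

*Step 3: expansion across two vertices.* Put $\eta=(1+x_c)/2$, $\eta'=(1+x_{c'})/2$ and $\sigma=(\eta,\eta')$. Let $p_\sigma$ be the law of $\sigma$. A superscript $\sigma$ refers to the conditional law of the spins in $L\cup R$, under which different paths are independent. Let $\Pi^\sigma$ be the projection onto affine functions under $P^\sigma$. From now on, $\Omega$ and $\Lambda_i$ refer to $P^{00}$. Write
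$$\mathbb E^\sigma x_i=m_i+\delta_i\eta+\delta_i'\eta'+\gamma_i\eta\eta',\qquad r_i=x_i-\mathbb E^\sigma x_i .$$
Let $h_c=h_{c'}\to-\infty$, so that $p_{10},p_{01}\asymp\varepsilon$ and $p_{11}\asymp\varepsilon^2$ with $\varepsilon\to0$. The laws $P^\sigma$ do not change.

Let $\mathcal Q_L$ consist of the elements of $\mathcal Q(L\cup\{c,c'\})$ with mean zero given $\sigma$, and define $\mathcal Q_R$ likewise. For $i\in L$, let $\pi_i$ be the projection of $\eta\eta'r_i$ onto $\mathcal Q_L$. Define $\pi_j$ for $j\in R$ in the same way. Since $r_i+\gamma_i\eta\eta'$ is affine, the functions
$$\begin{aligned}\omega_{ij}&=(r_i+\gamma_i\eta\eta')(r_j+\gamma_j\eta\eta')-\gamma_i\gamma_j\eta\eta'-\gamma_j\pi_i-\gamma_i\pi_j\\&=r_ir_j+\gamma_j(\eta\eta'r_i-\pi_i)+\gamma_i(\eta\eta'r_j-\pi_j),\qquad i\in L,\ j\in R,\end{aligned}\tag{6}$$
belong to $\mathcal Q$. By the second expression and a dimension count, they form a basis of the orthogonal complement of $\mathcal Q(\{c,c'\})\oplus\mathcal Q_L\oplus\mathcal Q_R$. In all four cases, $[A]$ or $[B]$ vanishes on each of these three summands. So (2) may be evaluated on the $\omega_{ij}$ alone.

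Write $f\in\mathcal Q_L$ as
$$f=f_0+\eta g+\eta'g'+\theta\eta\eta',\tag{7}$$
where $f_0\in\mathcal Q(L)$, the functions $g,g'$ are affine, and $\theta=-\mathbb E^{11}(f_0+g+g')$. The events $\sigma=00,10,01$ show that all coefficients of $f$ are $O(\varepsilon^{-1/2}\|f\|)$. As $\|\pi_i\|^2=p_{11}\mathbb E^{11}[r_i\pi_i]$, we get $\|\pi_i\|=O(\varepsilon^{3/2})$, and all coefficients of $\pi_i$ are $O(\varepsilon)$. The Gram matrix of (6) is therefore
$$\Gamma_{ij,kl}=\sum_\sigma p_\sigma\Sigma^\sigma_{ik}\Sigma^\sigma_{jl}+p_{11}\big(\gamma_j\gamma_l\Sigma^{11}_{ik}+\gamma_i\gamma_k\Sigma^{11}_{jl}\big)+O(\varepsilon^3).\tag{8}$$
In particular, $(\Gamma^{-1})_{ij,kl}\to\Omega_{ik}\Omega_{jl}$.

When $A\subseteq L$ we need $[A]\pi_i$ more precisely. Let $f$ represent $[A]$ on $\mathcal Q(L\cup\{c,c'\})$, so that $f\in\mathcal Q_L$. Test $f$ against $\mathcal Q(L)$, against $\eta$ and $\eta'$ times affine functions, and against $\eta\eta'$. Divide these four groups of equations by $p_{00},p_{10},p_{01},p_{11}$ respectively. The system converges to an invertible block triangular one. In the notation of (7), its solution satisfies
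$$f_0\to S_A^{00},\qquad g\to-\Pi^{10}S_A^{00},\qquad g'\to-\Pi^{01}S_A^{00}.$$
Since $[A]\pi_i=\mathbb E[f\eta\eta'r_i]$, for $i\in L$ we obtain
$$[A]\pi_i=p_{11}\big(\alpha^A_i+o(1)\big),\qquad\alpha^A_i=\operatorname{Cov}^{11}\big((1-\Pi^{10}-\Pi^{01})S^{00}_A,\ x_i\big).\tag{9}$$
Extend $\alpha^A$ by zero on $R$. Define $\alpha^B$ in the same way when $B\subseteq R$.

If $u$ and $v$ lie on different paths, then $S_A^{00}=\Lambda_u\Lambda_v$. Up to a constant, $\Pi^\sigma S_A^{00}=\Lambda_u\mathbb E^\sigma\Lambda_v+\Lambda_v\mathbb E^\sigma\Lambda_u$. Thus
$$\alpha_i^A=(\Omega\gamma)_v\operatorname{Cov}^{11}(\Lambda_u,x_i)\quad\text{for $i$ on the path of $u$.}\tag{10}$$

*Step 4: the four cases.* Parameters on different paths can be chosen separately. On a path with a single interior vertex $i$, we take $\mathbb E^\sigma x_i=\tanh(\eta+\eta')$, so that $\gamma_i\ne0$.

*Case I.* Here $[A]\omega_{ij}=-\gamma_j[A]\pi_i$ and $[B]\omega_{ij}=-\gamma_i[B]\pi_j$. By (8) and (9),
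$$p_{11}^{-2}\,\Theta_{AB}\to(\gamma^\top\Omega\alpha^A)(\gamma^\top\Omega\alpha^B).$$
It suffices to make the first factor nonzero, as the second is of the same form. For the two paths $(u)$ and $(v)$, formula (10) gives $2(\Omega\gamma)_u^2\,\Omega_{uu}\Sigma^{11}_{uu}>0$.

For the single path $(u,v)$, fix $t\in(0,1)$ and take
$$P^\sigma(x_u,x_v)\propto(1+tx_ux_v)(1+t\eta x_u)(1+t\eta'x_v).$$
The function $x_ux_v/P^\sigma(x_u,x_v)$ is orthogonal to affine functions under $P^\sigma$. It is proportional to $(x_ux_v-t)(1-t\eta x_u)(1-t\eta'x_v)$. Expanding gives
$$\mathbb E^\sigma x_u=\frac{t\eta+t^2\eta'}{1+t^3\eta\eta'},\qquad[u]\Pi^\sigma(x_ux_v)=\frac{t\eta'-t^2\eta}{1-t^3\eta\eta'}.$$
Now $S_A^{00}$ is a positive multiple of $(1-\Pi^{00})(x_ux_v)$. By (9), $\alpha^A$ is a positive multiple of $\Sigma^{11}\rho$, where $\rho$ is the vector of linear coefficients of $(\Pi^{11}-\Pi^{10}-\Pi^{01}+\Pi^{00})(x_ux_v)$. The last display and symmetry give
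$$\gamma_u=\gamma_v=-\frac{t^4(1+t)}{1+t^3},\qquad\rho_u=\rho_v=\frac{t^4(1-t)}{1-t^3}.$$
On $L$, the vector $(1,1)$ is an eigenvector of both $\Omega$ and $\Sigma^{11}$. Hence $\gamma^\top\Omega\alpha^A\neq0$.

*Case II.* Here $\Theta_{AB}=(\Gamma^{-1})_{uv,ab}$. Since $\Sigma^\sigma_{vb}=0$, the block of (8) with $j=v$ and $l=b$ has entries $p_{11}\gamma_v\gamma_b\Sigma^{11}_{ik}+O(\varepsilon^3)$. Block inversion gives
$$p_{11}^{-1}\Theta_{AB}\to-\gamma_v\gamma_b\,\Omega_{vv}\Omega_{bb}\operatorname{Cov}^{11}(\Lambda_u,\Lambda_a).$$
Take $\mathbb E^\sigma[x_a\mid x_y]=\tanh(1+x_y+\eta')$. The function $\Lambda_a$ is a positive multiple of $x_a-\mathbb E^{00}[x_a\mid x_y]$, so
$$\mathbb E^\sigma[\Lambda_a\mid x_y]=\eta'\phi(x_y).\tag{11}$$
Here $\phi$ is not constant, because $\tanh3-\tanh2\ne\tanh1$. Make the same choice for $u$, with $\eta$ in place of $\eta'$. The spins $x_u$ and $x_a$ are independent given $x_y$. So the covariance above is that of two nonconstant functions of one spin, which is nonzero.

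*Case III.* Here $[A]\omega_{uj}=-\delta_j/2+O(\varepsilon)$ and $[B]\omega_{uj}=-\gamma_u[B]\pi_j$. Thus
$$p_{11}^{-1}\Theta_{AB}\to\tfrac12\gamma_u\Omega_{uu}\,\delta^\top\Omega\alpha^B .$$
Give the two paths in $R$ the same parameters, with (11) in force and $J_{cy}\neq0$. On the path $(y,a)$, the density $dP^{10}/dP^{00}$ is a nonconstant affine function of $x_y$. As $(\Omega\delta)_i=\mathbb E^{10}\Lambda_i$, we have $(\Omega\delta)_y\ne0$ and $(\Omega\delta)_a=0$. By (10) and (11),
$$\delta^\top\Omega\alpha^B=2\,(\Omega\delta)_y\,\big(\mathbb E^{11}\phi-\mathbb E^{01}\phi\big)\operatorname{Cov}^{11}\big(\phi(x_y),x_y\big)\ne0 .$$

*Case IV.* Here $[A]\omega_{ij}\to\frac14(\delta_i\delta_j'+\delta_i'\delta_j-\gamma_i\gamma_j)$, and $[B]\omega_{ij}$ is the indicator of $(i,j)=(a,b)$. Take nonzero couplings at $c$ and $c'$. On $L$, the densities $dP^{10}/dP^{00}$ and $dP^{01}/dP^{00}$ are nonconstant affine functions of $x_y$ and of $x_{y'}$ respectively. So $(\Omega\delta)_a=(\Omega\delta')_a=0$, and
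$$\Theta_{AB}\to-\tfrac14(\Omega\gamma)_a(\Omega\gamma)_b .$$
Moreover, $(\Omega\gamma)_a=\mathbb E^{11}\Lambda_a$ is a nonzero multiple of $\mathbb E^{00}[\Lambda_ax_yx_{y'}]=[a]\Pi^{00}(x_yx_{y'})$.

Choose $P^{00}$ so that $x_a$, $x_ax_y$ and $x_ax_{y'}$ are independent, each with mean $t\in(0,1)$. The functions $1$, $x_a-t$, $x_y-tx_a$ and $x_{y'}-tx_a$ are then orthogonal, and
$$\Pi^{00}(x_yx_{y'})=t^2+t^2(x_y+x_{y'}-2tx_a).$$
Hence $(\Omega\gamma)_a\ne0$. The same choice on $R$ completes the proof. □

## APPENDIX B: PROOFS OF THEOREMS IN SECTION 4

**B.1. Proof of Theorem 4.1.** The zeros follow from Lemma 3.1 with $k=2$, as in Appendix A.3. The converse is Lemma A.1(e). It gives nonzero entries of row $uv$ at $av$ for $a\in N_2(u)\setminus\{v\}$, and at $ub$ for $b\in N_2(v)\setminus\{u\}$. These two lists share only $uv$, which gives the lower bound. Entries indexed by fields vanish by symmetry, so the upper bound follows by counting 2-linked pairs. □

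**B.2. Proof of Theorem 4.2.** Allowing zero couplings, we may assume that $G$ is a tree. The edge variables $x_e$ are independent with means $t_e=\tanh J_e$. For a path $\pi$ with at least one edge, define
$$\psi_\pi=\prod_{\text{end edges }e}(x_e-t_e)\prod_{\text{other edges }e}x_e .$$
If $\pi$ runs $a,a',\dots,b',b$ and has at least two edges, then $\psi_\pi=(x_a-t_{aa'}x_{a'})(x_b-t_{bb'}x_{b'})$. So every $\psi_\pi$ is a centered even element of $\mathcal Q$.

Of two distinct paths, one has an end edge that is not on the other. Hence the $\binom d2$ functions $\psi_\pi$ are orthogonal, and they form a basis of the centered even quadratics. Their squared norms are $\prod_{\text{end edges}}(1-t_e^2)$.

Apply (2). The paths with $[uv]\psi_\pi\ne0$ are among those determined by an end edge $e\ni u$ and an end edge $f\ni v$. When $e\ne f$, the contribution is a product of two factors. The factor for $e$ is $\cosh^2J_e$ if $e$ points toward $v$, and $\sinh^2J_e$ otherwise. The factor for $f$ is analogous. Summing gives the product in the theorem, except that $e=f=uv$ contributes $\cosh^2J_{uv}$ instead of $\cosh^4J_{uv}$. □

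## APPENDIX C: PROOF OF THEOREM 5.1

We first bound the rows of the coupling block for complex couplings. Let $|J_e|\le\beta_1$ and $|\operatorname{Im}h_i|\le1/2$. Expanding $e^{J_ex_e}=1+(e^{J_ex_e}-1)$ writes $Z/\prod_i2\cosh h_i$ as a polymer partition function, where $Z$ is the normalizing constant. The polymers are connected edge sets $F$, with weights bounded by $\bar w(F)=2^{|V(F)|}(e^{\beta_1}-1)^{|F|}$.

For $\beta_1=\beta_1(\Delta)$ small, $\sum_{F:\,i\in V(F)}\bar w(F)e^{2|V(F)|}\le1$ for every $i$. Under this condition the cluster expansion ([9]; [5, Theorem 5.4]) gives
$$\log Z=\sum_i\log2\cosh h_i+\sum_{U\subseteq V}\Phi_U,\qquad\max_i\sum_{U\ni i}e^{|U|}\sup|\Phi_U|\le1 .$$
Each $\Phi_U$ is analytic, vanishes at $J=0$, and involves only the fields in $U$.

The joint cumulants $\kappa_r$ of the spins are derivatives of $\log Z$ in the fields. For real $h$ and $|J_e|\le\beta_0\le\beta_1$, the Schwarz lemma and Cauchy's estimates give
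$$\max_{i_1}\sum_{i_2,\dots,i_r}\Big|\kappa_r(i_1,\dots,i_r)-\kappa_r(i_1,\dots,i_r)\big|_{J=0}\Big|\le C\beta_0,\qquad r=2,3,4.\tag{12}$$

By the Schur complement formula, the coupling block of $\Theta$ is the inverse of
$$I_{uv,ab}=\Sigma_{ua}\Sigma_{vb}+\Sigma_{ub}\Sigma_{va}+\kappa_4(u,v,a,b)-\sum_{i,j}\kappa_3(u,v,i)\,\Omega_{ij}\,\kappa_3(j,a,b).$$
At $J=0$, both $\Sigma$ and $I$ are diagonal with entries at least $\operatorname{sech}^4h_0$. By (12), $\Sigma$ changes by at most $C\beta_0$ in the maximum row sum norm. For $\beta_0$ small, a Neumann series bounds $\Omega$, and then $I$ also changes by at most $C\beta_0$. A second Neumann series shows that $I^{-1}$ is analytic, with absolute row sums at most $C$, whenever $|J_e|\le\beta_0$.

By Theorem 3.1(i), $\Theta_{AB}$ vanishes on couplings supported on fewer than $\ell(A,B)$ edges. So its Taylor series in $J$ has no term of degree below $\ell(A,B)$. Fix a real $J$ and set
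$$g(z)=\sum_{B:\ \ell(A,B)\ge L}\operatorname{sign}\big(\Theta_{AB}(J)\big)\,\Theta_{AB}(zJ).$$
This function is bounded by $C$ on $|z|\le\beta_0/\beta$ and vanishes to order at least $L$ at zero. The Schwarz lemma gives $g(1)\le C(\beta/\beta_0)^L$. □

## APPENDIX D: PROOFS OF THEOREM AND LEMMA IN SECTION 6

**D.1. Proof of Lemma 6.1.** Let $W=N(u)\cup N(v)$, and let $D$ be a component of $G-W$. Every vertex of $D$ lies in a $u$-free set, with $k=1$. Repeated use of (3) puts $D$ inside a single $u$-free set, which is disjoint from $N(u)$. So $D$ has at most one neighbor in $N(u)$, and likewise at most one in $N(v)$. Neither is $u$ or $v$, since all their neighbors lie in $W$.

Summing out $D$ therefore produces a positive function of at most two spins other than $x_u,x_v$. Its logarithm is quadratic and does not contain $x_ux_v$. □

**D.2. Proof of Theorem 6.1.** Constants depend only on $K$ and $\lambda$. Under Assumption 1, every configuration of at most $2K+2$ spins has probability bounded below. By Hoeffding's inequality and a union bound, with probability at least $1-1/(nd)$ all their empirical frequencies have error $O(\sqrt{\log(nd)/n})$. We work on this event.

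The population version of $\hat J(i,j\mid U)$ equals $J_{ij}$ whenever $U$ contains the neighbors of $i$ other than $j$. Using that neighbor set first for $U$ and then for $U'$ shows that the population version of $T_{ij}$ is $|J_{ij}|$. For $C_0$ large, $\big|T_{ij}-|J_{ij}|\big|\le\tau$. Thus $\hat G\subseteq G$, and every missed edge has $|J_e|\le2\tau$.

Fix a sparse pair $uv$ and put $W=N(u)\cup N(v)$. Obtain $G'$ and $P'$ by deleting the missed edges *inside $W$*, and use primes for quantities under $P'$. Every edge at $u$ or $v$, and every cycle of $G$ through one of them, lies in $W$. Since $G'$ and $\hat G$ agree on $W$, we have $\hat W=N'(u)\cup N'(v)\subseteq W$. At most $K^2$ edges were deleted, so uniformly in $x$,
$$\frac{dP}{dP'}=1+\sum_{e\text{ deleted}}J_e(x_e-\mathbb E'x_e)+O(\tau^2).\tag{13}$$

Let $\Psi$ map a positive law on $\{-1,1\}^{\hat W}$ to the $uv$ coupling of the Ising model with the same first and second moments. It has bounded first and second derivatives on laws whose probabilities are bounded below.

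By Lemma 6.1, the marginal of $P'$ on $\hat W$ is an Ising model, and $\Psi(P')=J'_{uv}$. The derivative of $\Psi$ there is integration against the element representing $[uv]$ on $\mathcal Q(\hat W)$. By Lemma 3.1, this element is $S'_{uv}$. Since $\hat P-P'=O(\tau)$ on $W$, Taylor's formula gives
$$\hat J_{uv}=J'_{uv}+\int S'_{uv}\,dP+\int S'_{uv}\,d(\hat P-P)+O(\tau^2).$$

By (1) and (13), the first integral is $J_{uv}-J'_{uv}+O(\tau^2)$. By Lemma 3.1, $S_{uv}$ and $S'_{uv}$ both lie in $\mathcal Q(W)$. They solve (1) there for Gram matrices that are uniformly invertible and differ by $O(\tau)$. So they are bounded and differ by $O(\tau)$, and the second integral is $n^{-1}\sum_iS_{uv}(X_i)+O(\tau^2)$.

Finally, $\hat\Theta_{uv}$ is a Lipschitz function of the empirical law on $\hat W$. Its value at $P'$ is $\mathbb E'(S'_{uv})^2=\Theta_{uv,uv}+O(\tau)$. Since $S_{uv}$ is bounded and has variance $\Theta_{uv,uv}\ge1$, the normal limit follows from the Lindeberg theorem. □
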